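# Precedence Constrained Scheduling on a Single Machine: Faster Algorithms and a Ratio Below 2 That Depends Only on the Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs with precedence constraints are to be ordered on one machine so as to minimize the sum of weighted completion times. Chekuri and Motwani obtained a 2 approximation for this problem from minimum cuts. Let $n$ be the number of jobs, $m$ the number of jobs plus precedence arcs, and $\omega$ the largest number of pairwise unrelated jobs of positive weight. For every fixed $\eta>0$ we give a randomized algorithm whose ratio is $2-\Omega(\sqrt{\log\log\omega/\log\omega})$ with high probability. On polynomially bounded integer data it uses $O(m^{1+\eta})$ real arithmetic operations. The best earlier ratio for general instances, $2-\Omega(1/\sqrt{\log n})$, comes from a semidefinite program for a vertex cover instance with up to quadratically many vertices. We also give a deterministic 2 approximation that uses $O(m\log n)$ operations on integer data.

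## 1 Introduction

An instance of the problem $1|\mathrm{prec}|\sum w_jC_j$ consists of $n$ jobs and a directed acyclic graph on them. Job $j$ has a processing time $p_j$ and a weight $w_j$, both nonnegative integers. A schedule runs the jobs one after another in a topological order of the graph. Its cost is $\sum_j w_jC_j$, where $C_j$ is the time at which $j$ finishes. We write $m$ for the number of jobs plus the number of arcs. The graph need not be transitively closed.

Finding a cheapest schedule is NP-hard [19]. The ratio 2 can be reached through linear programming [10, 13]. Chekuri and Motwani [8], and independently Margot, Queyranne and Wang [22], reached it by computing Sidney's decomposition [26] with minimum cuts and ordering each part arbitrarily. No constant below 2 is possible under a variant of the Unique Games Conjecture, as Bansal and Khot [6] showed. Two questions remain: how far below 2 can one get, and how quickly?

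Correa and Schulz [11] and Ambühl and Mastrolilli [2] showed that the problem is a special case of weighted vertex cover, with a vertex for each ordered pair of unrelated jobs. Karakostas's algorithm [17] therefore gives the ratio $2-\Omega(1/\sqrt{\log n})$, which is the best published bound we know of. For orders of dimension $k$ with a given realizer, the ratio $2-2/k$ is known [3]. The dimension is at most the width, so this gives a margin inversely proportional to the width. As for speed, Jäger and Warode [16] gave a 2 approximation with $O(n^2)$ operations, and Li [20] gave a $2+\epsilon$ approximation in nearly linear time for polynomially bounded data. On such data the method of [8, 22] can be run in time $m^{1+o(1)}$ with current maximum flow algorithms [9].

Our main result, Theorem 2, addresses both questions. Let $\omega$ be the largest number of pairwise unrelated jobs of positive weight, or 16 if that number is smaller. For any $\eta\in(0,1]$ we obtain, with high probability, the ratio
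$$2-c\sqrt{\frac{\eta\log\log\omega}{\log\omega}},$$
where $c>0$ is an absolute constant. On polynomially bounded data the algorithm uses $m^{1+o(1)}n^{O(\eta)}$ real arithmetic operations. For fixed $\eta$ the margin does not depend on the number of jobs, and it decays only polylogarithmically with the width. Even when $\omega=n$, it exceeds the earlier margin by a factor of order $\sqrt{\log\log n}$. The choice $\eta=(\log\log n)^{-1/2}$ still beats the earlier margin by an unbounded factor, with $m^{1+o(1)}$ operations. These gains are asymptotic, and we have not tried to make the constants practical. When the ratio 2 is enough, Theorem 1 shows that the rule of Jäger and Warode can be carried out deterministically in $O(m\log n)$ integer operations.

We reduce each part of Sidney's decomposition to a separator problem on a random sample of $\omega\,\mathrm{polylog}\,\omega$ pairs of jobs. The vertex cover instance and the transitive closure are never built. Several of our tools come from graph partitioning. Sampling has been used there to shrink separator problems [12]. Lemma 8 is a version of the structure theorem of Arora, Rao and Vazirani [5], which Karakostas also uses. Its proof tracks expected maxima, as Rothvoss [24] does. The underlying tradeoff between the size of two sets and their separation appears in the work of Chang, Naor and Ren [7]. Our inequalities follow those for directed cuts in [1], and we handle them by the method of Arora and Kale [4]. Paying $n^{O(\eta)}$ in time for a factor $\sqrt\eta$ in quality is Sherman's idea [25]; see [18] for directed and vertex versions. We obtain this tradeoff by projecting to about $\eta\log\omega$ dimensions and enumerating directions there.

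Section 6 shows that our inequalities cannot give a margin of larger order. A gap of the same order is known for semidefinite relaxations of vertex cover [14].

## 2 Preliminaries and Notation

Let $G=(V,E)$ be the precedence graph. We write $i\preceq j$ if $i=j$ or $G$ has a path from $i$ to $j$. Two jobs are *unrelated* if neither $i\preceq j$ nor $j\preceq i$. For a set $S$ of jobs, $p(S)$ and $w(S)$ are its total processing time and weight. Put $\Lambda=2+p(V)+w(V)$. We assume $n\ge2$.

**Definition 1** *The* closure *of a set $J$ of jobs is $\{i: i\preceq j\text{ for some }j\in J\}$. A set is* closed *if it equals its closure. The family of closures of sets of positive weight jobs is denoted by $\mathcal F$.*

**Definition 2** *An instance is a* block *if $p(S)w(V)\ge w(S)p(V)$ for every closed set $S$. A block is* normalized *if its data have been scaled so that $p(V)=w(V)=1$.*

We use three known results.

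**Fact 1** ([21]) *There is a constant $C_0$ with the following property. If a family of sets has VC dimension at most $k$, where $k\ge 1$, and we draw $M\ge C_0k/\epsilon^2$ independent samples, then with probability at least $9/10$ the sample frequency of every set in the family is within $\epsilon$ of its probability.*

**Fact 2** (Talagrand [28]) *There is a constant $c_0\in(0,1]$ such that, if $F:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz and $g$ is uniform in $\{-1,1\}^d$, then $\Pr[|F(g)-\mathbb EF|\ge t]\le2e^{-c_0t^2/L^2}$ for all $t>0$.*

**Fact 3** *Consider a network with $a$ arcs and integer capacities of $b$ bits. An integral maximum flow can be found deterministically in time $a^{1+o(1)}b^{O(1)}$ [9]. If the network is acyclic, an integral blocking flow, meaning one that saturates an arc of every source-sink path, can be found in $O(a\log a)$ operations [27].*

In Section 5, a real arithmetic operation or the drawing of a Gaussian variable counts as one step.

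## 3 A Characterization of the Hard Instances

We first recall why blocks are the only difficult case. Lemma 1 is due to Sidney [26], and Lemma 2 is a standard bisection.

**Lemma 1** *If $S$ minimizes $p(S)-\lambda w(S)$ over the closed sets, then some optimal schedule begins with $S$.*

**Proof:** Put $q=p-\lambda w$. In an optimal schedule, move $S$ to the front, keeping the order inside $S$ and inside its complement. The saving is the sum of $p_iw_j-p_jw_i=q_iw_j-q_jw_i$ over the pairs in which $i\notin S$ ran before $j\in S$. This equals
$$\sum_{j\in S}w_j\,q(\{i\notin S: i\text{ before }j\})-\sum_{i\notin S}w_i\,q(\{j\in S:j\text{ after }i\}).$$
For each prefix $P$ of the schedule, both $S\cup P$ and $S\cap P$ are closed. Hence $q(P\setminus S)\ge0$ and $q(S\setminus P)\le0$, and the saving is nonnegative. □

**Lemma 2** *In time $m^{1+o(1)}\log^{O(1)}\Lambda$ we can partition $V$ into a sequence of blocks that some optimal schedule processes one after another.*

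**Proof:** A minimizer in Lemma 1 is found by one minimum cut in the network of [8, Definition 5]. Arcs of infinite capacity are needed only for the arcs of $E$.

First split $V$ with $\lambda=\Lambda$. The second part satisfies $p\ge\Lambda w$, so it has weight zero and is a block. Give the first part the interval $[0,\Lambda]$. We maintain that a part $B$ with interval $[a,b]$ satisfies
$$p(S)\ge a\,w(S)\quad\text{and}\quad p(B\setminus S)\le b\,w(B\setminus S)$$
for every set $S$ that is closed in $B$. Split $B$ with $\lambda=(a+b)/2$. Give the minimizer the interval $[a,\lambda]$ and the rest $[\lambda,b]$. Each new part inherits one inequality, and the other follows from minimality.

After $O(\log\Lambda)$ levels all intervals are shorter than $\Lambda^{-2}$. If a part $B$ were not a block, some closed $S$ would satisfy $a\le p(S)/w(S)<p(B)/w(B)\le b$. This is impossible, since the two fractions differ by more than $\Lambda^{-2}$.

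Each part is a difference of closed sets, so paths between its jobs stay inside it. The networks on one level thus have total size $O(m)$. Lemma 1, applied to each split, gives the required optimal schedule. □

The cost of a schedule that follows this sequence is the sum of its costs on the separate blocks, plus a fixed nonnegative term. A ratio achieved on every block is therefore achieved on the whole instance. Blocks with no weight or no processing time cost nothing, and the others can be normalized.

Part (a) of the next lemma is the argument of [8]. Part (c) describes the blocks on which that argument can be nearly tight.

**Lemma 3** *In a normalized block:*

*(a) every schedule costs between $1/2$ and $1$;*

*(b) a schedule that begins with a closed set $S$ costs at most $1-w(S)(1-p(S))$;*

*(c) if $\mathrm{OPT}\le1/2+\epsilon$ and $\epsilon\le1/200$, then some $S^*\in\mathcal F$ has $2/5\le w(S^*)\le3/5$ and $p(S^*)\le w(S^*)+10\epsilon$.*

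**Proof:** All jobs finish by time 1, and in (b) the jobs of $S$ finish by time $p(S)$. This gives both upper bounds.

Fix a schedule, and let $W_j$ be the weight of the prefix that ends with $j$. Prefixes are closed, so $C_j\ge W_j$. The lower bound in (a) follows from
$$\sum_jw_jC_j=\frac12+\frac12\sum_jw_j^2+\sum_jw_j(C_j-W_j).$$
For (c), apply this identity to an optimal schedule. Every weight is at most $\sqrt{2\epsilon}\le1/10$, so the jobs with $W_j\in[2/5,3/5]$ have total weight at least $1/10$. One of them has $C_j-W_j\le10\epsilon$. Let $S^*$ be the closure of the positive weight jobs in its prefix. It has the weight of that prefix and no larger processing time. □

## 4 A 2 approximation in $O(m\log n)$ Operations

In the weighted round robin rule of Jäger and Warode [16], each waiting job lends its weight to an available predecessor. The rule and its ratio are theirs. We add a choice of predecessors that is cheap to maintain, and a rounding that keeps the numbers short.

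**Theorem 1** *For nonnegative integer data, a schedule of cost at most $2\,\mathrm{OPT}$ can be computed deterministically with $O(m\log n)$ operations on integers of $O(\log(n\Lambda))$ bits.*

**Proof:** Let $W=w(V)$ and $Z=2nW^2+1$. We simulate a process that advances in ticks. Every unfinished job that has an unfinished in-neighbor points to one. The pointers form a forest whose roots have no unfinished predecessors. In one tick, each unfinished job $j$ gives $w_j$ units of work to the root of its tree.

Before each tick, as long as some root $i$ has received at least $Zp_i$ units, we declare it finished and append it to the schedule. Its children choose new pointers or become roots. Once all jobs of positive weight are finished, we append the rest in topological order.

Let $\theta_j$ be the number of ticks during which $j$ is unfinished. If $w_j>0$, counting the work in the first $\theta_j$ ticks gives $ZC_j\le\sum_iw_i\min(\theta_i,\theta_j)$.

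Let $S_j$ be the prefix of an optimal schedule that ends with $j$. All work given by jobs of $S_j$ goes to jobs of $S_j$, and no job $i$ receives more than $Zp_i+W$. Hence $\sum_{i\in S_j}w_i\theta_i\le Zp(S_j)+nW$, and
$$Z\sum_jw_jC_j\le\sum_{i,j}w_iw_j\min(\theta_i,\theta_j)\le2\sum_jw_j\sum_{i\in S_j}w_i\theta_i\le2Z\,\mathrm{OPT}+2nW^2.$$
The cost is an integer below $2\,\mathrm{OPT}+1$, so it is at most $2\,\mathrm{OPT}$.

We keep the forest in Euler tour trees [15], which support linking, cutting, and finding the root and total weight of a tree in $O(\log n)$ operations. Each root records when its tree last changed and how much work it had received by then. These values and the weight of the tree determine the tick at which it is due to finish. We keep these ticks in a heap and jump to the earliest one. A pointer moves only when its target finishes, so each job scans its incoming arcs once. Each move takes a constant number of tree and heap operations. □

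## 5 An Approximation Ratio Below 2

Fix a normalized block. Except in Theorem 2 and its proof, $m$ and $\omega$ refer to this block. Let $k\ge k_0$ be an integer guess for $\omega$, where $k_0$ is a sufficiently large absolute constant. Put $\ell=\ln k$, and let $d$ be an integer with $\ln\ell\le d\le\ell$. Define
$$\sigma=\frac{\sqrt{\ln\ell}}{20},\qquad\gamma=\ell^{-1/6},\qquad\zeta=\ell^{-1/5},\qquad L=\frac{\sqrt{c_0}}{80},$$
$$K=2\left\lfloor\frac{2L\sqrt d}{\sigma}\right\rfloor+2,\qquad\tau=\frac{L^2d}{640\,\ell},\qquad\delta=\frac{\tau}{40(K+1)},\qquad\epsilon=\frac{\delta}{15}.$$
Since $K=\Theta(\sqrt{d/\ln\ell})$, we have
$$\epsilon=\Theta\big(\sqrt{d\ln\ell}/\ell\big),\qquad\text{and so}\qquad 1/\ell\le\epsilon\le\zeta^2/4.\tag{1}$$
Any fixed power of $\ell$ is $2^{O(d)}$.

Let $M=k\lceil\ell^3\rceil$. Draw $M$ *weight samples* from the distribution $w$ and $M$ *time samples* from the distribution $p$, all independently. Call the samples *accurate* if, for every $S\in\mathcal F$, the two sample frequencies of $S$ are within $\epsilon$ of $w(S)$ and $p(S)$ respectively.

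A time sample at job $i$ may be matched to a weight sample at job $j$ if $i\preceq j$. Take a maximum matching, and call its $N$ pairs *tokens*. Token $u$ consists of a time sample at $i(u)$ and a weight sample at $j(u)$.

**Definition 3** *The* token graph *$H$ has an arc $u\to u'$ whenever $i(u')\preceq j(u)$. In particular, every token has a loop.*

**Definition 4** *A* thin cut *is a pair of disjoint sets $A^*,X^*$ of tokens such that $N/3\le|A^*|\le2N/3$, $|X^*|\le\delta N$, and every arc leaving $A^*$ ends in $X^*$. A* separated pair *is a pair of sets $A,B$, each with at least $\zeta N$ tokens, with no arc from $A$ to $B$.*

**Lemma 4** *If $k\ge\omega$, the samples are accurate with probability at least $4/5$. Accurate samples give $N\ge(1-2\epsilon)M$.*

**Proof:** Suppose that $\mathcal F$ shatters a set $T$. For each $t\in T$, some member of $\mathcal F$ meets $T$ in $t$ alone. So there is a positive weight job $j_t$ such that $t$ is the only element of $T$ with $t\preceq j_t$. The jobs $j_t$ are distinct and pairwise unrelated, and hence $|T|\le\omega$. Now apply Fact 1 to each of the two samples.

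Let $J$ be a set of weight samples, with closure $S$. The number of time samples that can be matched into $J$ is at least
$$M(p(S)-\epsilon)\ge M(w(S)-\epsilon)\ge|J|-2\epsilon M.$$
The deficiency form of Hall's theorem gives the bound on $N$. □

We discard the samples if $N<(1-2\epsilon)M$. From now on, therefore, $k\le N\le k^2$.

**Lemma 5** *Suppose the samples are accurate. If $\mathrm{OPT}\le1/2+\epsilon$, then $H$ has a thin cut. If $(A,B)$ is a separated pair, then any schedule that begins with the closure of $\{j(u):u\in A\}$ costs at most $1-\epsilon$.*

**Proof:** Take $S^*$ from Lemma 3(c). Let $A^*=\{u:j(u)\in S^*\}$ and $X^*=\{u:i(u)\in S^*\}\setminus A^*$. Since $S^*$ is closed, every arc leaving $A^*$ ends in $X^*$. At most $2\epsilon M$ weight samples are unmatched, so
$$M(w(S^*)-3\epsilon)\le|A^*|\le M(w(S^*)+\epsilon),\qquad|A^*|+|X^*|\le M(p(S^*)+\epsilon).$$
Thus $N/3\le|A^*|\le2N/3$ and $|X^*|\le14\epsilon M\le\delta N$.

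For the second claim, let $S$ be the stated closure. It contains the weight samples of $A$ and none of the time samples of $B$. Both $w(S)$ and $1-p(S)$ are therefore at least $\zeta N/M-\epsilon\ge\zeta/2$. Apply Lemma 3(b) and (1). □

The following lemma is proved in Sections 5.1 and 5.2.

**Lemma 6** *There is a randomized algorithm with running time $2^{O(d)}(m+N)\log(m+N)$ that, if $H$ has a thin cut, finds a separated pair with probability at least $1/2$.*

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for every $\eta\in(0,1]$, which may depend on $n$. On any instance with nonnegative integer data, a randomized algorithm using $m^{1+o(1)}n^{O(\eta)}\log^{O(1)}\Lambda$ real arithmetic steps returns a schedule of cost at most $2\,\mathrm{OPT}$. With probability at least $1-1/n$, the cost is at most*
$$\left(2-c\sqrt{\frac{\eta\ln\ln\omega}{\ln\omega}}\right)\mathrm{OPT}.$$

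**Proof:** Decompose the instance by Lemma 2. In a block with $n'$ jobs, try every $k=k_0,2k_0,4k_0,\ldots$ up to $2\max(n',k_0)$, with $d=\max(\lceil\ln\ell\rceil,\lfloor\eta\ell\rfloor)$. For each $k$ make $O(\log n)$ independent attempts. An attempt draws samples, forms the tokens, runs Lemma 6, and turns a separated pair into a schedule as in Lemma 5. Keep the cheapest among these schedules and one arbitrary schedule. Lemma 3(a) gives the ratio 2.

Consider the first $k$ that is at least the value of $\omega$ for this block. Then $k\le\max(k_0,2\omega)$ and $d\ge\eta\ell/2$. By (1), $\epsilon=\Omega(\sqrt{\eta\ln\ln\omega/\ln\omega})$.

If the optimum of the block exceeds $1/2+\epsilon$, every schedule has ratio at most $2/(1+2\epsilon)\le2-2\epsilon$. Otherwise, by Lemmas 4–6, each attempt has probability at least $2/5$ of giving cost at most $1-\epsilon$. The ratio is then again at most $2-2\epsilon$. With $O(\log n)$ attempts, a block fails with probability at most $n^{-2}$.

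The matching is a maximum flow in $G$ with its arcs reversed and uncapacitated, where the numbers of samples are the supplies and demands. Its pairs are read off as in the proof of Lemma 7 below. The time bound follows because $M=O(n'\log^3n)$ and $2^{O(d)}=n^{O(\eta)}\log^{O(1)}n$. □

### 5.1 Walks in the Token Graph

The graph $H$ may be dense, so we access it only through $G$. For a set $U$ of tokens and a function $\varphi$ on $U$, write
$$\varphi^+(u)=\max\{\varphi(u'):u'\in U,\ u\to u'\}.$$
This function can be computed in time $O(m+N)$. Place each value $\varphi(u')$ at the job $i(u')$, propagate maxima along $G$ in topological order, and read the answer at $j(u)$.

**Definition 5** *A* packing *is a family of walks in $H$, each with exactly $K$ arcs, no two of which have the same token in the same position.*

**Lemma 7** *Given $S,T\subseteq U$, we can find in time $2^{O(d)}(m+N)\log(m+N)$ a packing of walks from $S$ to $T$ in $H[U]$ with the following property. After its tokens are deleted, $H[U]$ has no walk from $S$ to $T$ with at most $K$ arcs.*

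**Proof:** For each $u\in U$ and each position $t=0,\ldots,K$, create an arc $e_{u,t}$ of capacity 1. Between positions $t$ and $t+1$ place a copy of $G$ with its arcs reversed. Join the head of $e_{u,t}$ to $j(u)$ in this copy, and join $i(u)$ in this copy to the tail of $e_{u,t+1}$. Join a source to $e_{u,0}$ for $u\in S$, and join $e_{u,K}$ to a sink for $u\in T$. All arcs other than the $e_{u,t}$ have capacity $N+1$ and cannot be saturated.

The network is acyclic, and the units of an integral blocking flow trace a packing. Every $K$-arc walk from $S$ to $T$ meets this packing. Shorter walks can be extended by loops, so they meet it too.

To recover the walks, visit the nodes in topological order. At each node, concatenate the lists of arriving units and split the result among the outgoing arcs according to the flow. With balanced trees this takes $O(\log N)$ time per arc. □

The next lemma finds a separated pair when the tokens are spread out in $\mathbb R^d$ but short walks do not travel far. Below, $(g,a,b)$ is a random triple: $g$ is uniform in $\{-1,1\}^d$, and $a$ and $b$ are uniform among all $N$ tokens, all three independently.

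**Lemma 8** *Let $x_u\in\mathbb R^d$ be given for the tokens $u$ of a set $U$. Suppose that*
$$\Pr[a,b\in U\text{ and }\langle g,x_b-x_a\rangle\ge\sigma]\ge\gamma,\tag{2}$$
*and that $\|x_u-x_{u'}\|\le L$ whenever $H[U]$ has a walk from $u$ to $u'$ with at most $K$ arcs. Then a separated pair can be found in time $2^{O(d)}(m+N)$.*

**Proof:** For every $g$, put $f_0(u,g)=\langle g,x_u\rangle$ and $f_{t+1}(\cdot,g)=f_t(\cdot,g)^+$ for $t<K$. Let $\mu_t(u)=\mathbb E_gf_t(u,g)$. Then $\mu_0=0$ and $\mu_{t+1}\ge\mu_t^+$.

The function $g\mapsto f_t(u,g)-\langle g,x_u\rangle$ is the maximum of $\langle g,x_{u'}-x_u\rangle$ over the tokens $u'$ within $t$ steps of $u$. It is convex and $L$-Lipschitz, its mean is $\mu_t(u)$, and it is at most $L\sqrt d$. Hence $\mu_t(u)\le L\sqrt d$, and Fact 2 gives
$$\Pr_g\big[|f_t(u,g)-\langle g,x_u\rangle-\mu_t(u)|\ge\sigma/4\big]\le2/\ell.\tag{3}$$

We test each of the functions $\varphi=f_t(\cdot,g)$ and $\varphi=\mu_t$. Let $B$ consist of $\lceil\zeta N\rceil$ tokens of $U$ with the largest values of $\varphi$; there are enough tokens by (2). Let $\theta$ be the least value on $B$, and let $A=\{u\in U:\varphi^+(u)<\theta\}$. No arc goes from $A$ to $B$, so we are done if $|A|\ge\zeta N$.

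Suppose that every test fails. Then for each tested function, with its threshold $\theta$,
$$|\{u\in U:\varphi(u)>\theta\}|<\zeta N\quad\text{and}\quad|\{u\in U:\varphi^+(u)<\theta\}|<\zeta N.\tag{4}$$
We claim that, for even $t\le K$, fewer than $\zeta N$ tokens of $U$ have $\mu_t<t\sigma/4$. This is true for $t=0$. Assume it for some even $t\le K-2$. From the event in (2), remove the triples for which one of the following holds:

- $\mu_t(b)<t\sigma/4$. This has probability at most $\zeta$.
- $f_{t+1}(a,g)<f_t(b,g)$. This has probability at most $2\zeta$, by (4) for $f_t(\cdot,g)$.
- The deviation in (3) occurs for $(t,b)$ or for $(t+1,a)$. This has probability at most $4/\ell$.

The remaining triples have probability at least $\gamma-3\zeta-4/\ell\ge\zeta$. Each of them satisfies
$$\begin{aligned}\mu_{t+1}(a)&\ge f_{t+1}(a,g)-\langle g,x_a\rangle-\sigma/4\\&\ge f_t(b,g)-\langle g,x_a\rangle-\sigma/4\\&\ge\mu_t(b)+\langle g,x_b-x_a\rangle-\sigma/2\\&\ge(t+2)\sigma/4.\end{aligned}$$
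So at least $\zeta N$ tokens have $\mu_{t+1}\ge(t+2)\sigma/4$. By the first half of (4), the threshold of $\mu_{t+1}$ is at least $(t+2)\sigma/4$. The second half of (4) and $\mu_{t+2}\ge\mu_{t+1}^+$ now give the claim for $t+2$.

At $t=K$, some token has $\mu_K\ge K\sigma/4>L\sqrt d$, which is a contradiction. □

### 5.2 Computing a Separated Pair

Encode a thin cut by the vector $y=(z,\xi)\in\mathbb R^{2N}$, where $z$ is the indicator of $A^*$ and $\xi$ is $\delta^{-1/2}$ times the indicator of $X^*$. Then $0<\|y\|^2\le2N$. For every walk $u_0,\ldots,u_t$ we have
$$z_{u_0}(z_{u_0}-z_{u_t})-\delta\sum_{s=0}^t\xi_{u_s}^2\le0,\tag{5}$$
because a walk that leaves $A^*$ visits $X^*$. For every set $U$ with $|U|\ge0.9N$ we have
$$\frac{\|y\|^2}{20}-\frac1N\sum_{\{a,b\}\subseteq U}(z_a-z_b)^2\le0,\tag{6}$$
because the sum equals $|U\cap A^*|\,|U\setminus A^*|\ge\frac7{30}\cdot\frac23N^2>N^2/10$.

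We now replace each $z_u$ by a vector $v_u$ and each $\xi_u^2$ by a number $s_u$. The next lemma finds either a separated pair or a substantial violation of (5) or (6). Put
$$R=(1+72/L)^d,\qquad q=\frac{\gamma}{2(K+1)R}.$$

**Lemma 9** *Let vectors $v_u$ of dimension $\ell^{O(1)}$ and numbers $s_u\ge0$ satisfy $\sum_u(\|v_u\|^2+s_u)=N$. Let $U_0=\{u:\|v_u\|^2+s_u\le20\}$. For any constant $C$, in time $2^{O(d)}(m+N)\log(m+N)$ and with probability at least $1-k^{-C}$, we can find one of the following:*

*(a) a separated pair;*

*(b) a set $U\subseteq U_0$ with $|U|\ge0.9N$ and $\sum_{\{a,b\}\subseteq U}\|v_a-v_b\|^2\le N^2/40$;*

*(c) a packing of at least $qN$ walks in $H[U_0]$, each of which runs from some $a$ to some $b$ with $\langle v_a,v_a-v_b\rangle\ge\tau$.*

**Proof:** We have $|U_0|\ge0.95N$, and
$$2\langle v_a,v_a-v_b\rangle=\|v_a-v_b\|^2+\|v_a\|^2-\|v_b\|^2.\tag{7}$$

*Step 1: making the lengths nearly equal.* Sort $U_0$ by $\|v_u\|$. Let $S$ be the $\lfloor N/50\rfloor$ tokens with the longest vectors, $T$ the $\lfloor N/50\rfloor$ with the shortest, and $U$ the rest. Then $|U|\ge0.9N$.

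Suppose two squared lengths in $U$ differ by more than $2\tau$. By (7), $\langle v_a,v_a-v_b\rangle\ge\tau$ for all $a\in S$ and $b\in T$. Apply Lemma 7 to $S$ and $T$ in $H[U_0]$. If the packing has at least $qN$ walks, we have (c). Otherwise it uses fewer than $\gamma N/2$ tokens, and the unused parts of $S$ and $T$ form a separated pair.

We may thus assume that the squared lengths in $U$ differ by at most $2\tau$, and that $U$ does not satisfy (b). Squared distances in $U$ are at most 80. It follows that at least $N^2/3200$ ordered pairs in $U$ have $\|v_a-v_b\|^2\ge1/40$.

*Step 2: projecting.* Let $\Gamma$ be a matrix with $d$ rows and independent standard Gaussian entries. Put $x_u=\Gamma v_u/\sqrt d$ and $U'=\{u\in U:\|x_u\|\le9\}$. Call $\Gamma$ *good* if
$$\Pr[a,b\in U'\text{ and }\langle g,x_b-x_a\rangle\ge\sigma]\ge2\gamma\tag{8}$$
and
$$\|x_u-x_{u'}\|^2\le\frac{40\ell}{d}\|v_u-v_{u'}\|^2\quad\text{for all }u,u'.\tag{9}$$

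We show that $\Gamma$ is good with probability at least $\gamma$. For fixed $g,a,b$, the variable $\langle g,x_b-x_a\rangle$ is a centered Gaussian with variance $\|v_b-v_a\|^2$. If this variance is at least $1/40$, the variable is at least $\sigma$ with probability at least $e^{-40\sigma^2}=\ell^{-1/10}$.

Markov's inequality for $e^{\chi_d^2/4}$ gives $\Pr[\chi^2_d\ge t]\le2^{d/2}e^{-t/4}$. With $t=4d$, this shows that a given token of $U$ misses $U'$ with probability at most $\ell^{-1/2}$. The left side of (8) therefore has expectation at least $\ell^{-1/10}/3200-2\ell^{-1/2}\ge4\gamma$. So (8) holds with probability at least $2\gamma$. With $t=40\ell$ and a union bound over at most $k^4$ pairs, (9) fails with probability at most $k^{-5}\le\gamma$.

*Step 3: removing the walks that travel far.* Greedily choose a maximal set of *centers* among the points $x_u$, $u\in U'$, with pairwise distances above $L/4$. By comparing volumes, there are at most $R$ centers. For each center, apply Lemma 7 in $H[U']$. The sources are the tokens within distance $L/4$ of the center, and the sinks are those at distance at least $3L/4$.

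Suppose that $\Gamma$ is good. The ends $a,b$ of every walk found satisfy $\|x_a-x_b\|\ge L/2$. Then (9) gives $\|v_a-v_b\|^2\ge4\tau$, and (7) gives $\langle v_a,v_a-v_b\rangle\ge\tau$. So if one of the packings has at least $qN$ walks, we have (c).

Otherwise, delete the tokens of all the packings from $U'$. Fewer than $R\cdot qN(K+1)=\gamma N/2$ tokens are deleted, so the remaining set satisfies (2), by (8). If $\|x_a-x_b\|>L$, then $a$ is a source and $b$ is a sink for some center. Hence no walk from $a$ to $b$ with at most $K$ arcs remains. Lemma 8 now gives (a).

We run Steps 2 and 3 independently $O(\ell/\gamma)$ times, and check each outcome directly before returning it. With probability at least $1-k^{-C}$, some $\Gamma$ is good. □

**Proof of Lemma 6:** We use matrix multiplicative weights [4]. Let
$$\alpha=q\tau/16,\qquad T=\lceil\alpha^{-2}\ln(2N)\rceil+1=2^{O(d)},\qquad\kappa=\ell^{-2}.$$
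Round $t\le T$ either finds a separated pair or produces a symmetric matrix $Q_t$ of order $2N$ with $\|Q_t\|\le1$. At the start of the round, define
$$E_t=\exp\Big(-\frac\alpha2\sum_{s<t}Q_s\Big),\qquad\Phi_t=\operatorname{Tr}E_t^2,\qquad Y=NE_t^2/\Phi_t.$$

*Approximating $Y$.* The exponent has norm at most $T$. A Taylor polynomial of degree $O(T+\ell)$ therefore approximates $E_t$ to within $\kappa e^{-T}/100$ in norm. It preserves every length $\|E_tx\|$ up to a factor $1\pm\kappa/100$. Multiply it on the left by a suitably scaled Gaussian matrix with $O(\ell/\kappa^2)$ rows. By the Johnson–Lindenstrauss lemma, with probability at least $1-1/(4T)$ this preserves the lengths for all $x=e_i\pm e_j$ up to another such factor.

Rescale the $2N$ columns so that their Gram matrix $\tilde Y$ has trace $N$. Then $|x^\top(\tilde Y-Y)x|\le\kappa\,x^\top\tilde Yx$ for all these $x$, and polarization gives
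$$|\tilde Y_{ij}-Y_{ij}|\le\kappa(\tilde Y_{ii}+\tilde Y_{jj})/2.$$
Let $v_u$ be the column for $z_u$, and let $s_u$ be the squared length of the column for $\xi_u$. On entries whose two indices belong to tokens of $U_0$, the matrices $Y$ and $\tilde Y$ differ by at most $20\kappa$.

*Choosing $Q_t$.* Apply Lemma 9 with failure probability at most $1/(4T)$. This is possible because $T=k^{O(1)}$. In case (a) we stop.

In case (b), let $Q_t$ be the matrix of the quadratic form (6). Its eigenvalues lie in $[-1,1]$, and $\operatorname{Tr}(\tilde YQ_t)\ge N/40$. The traces of $Y$ and $\tilde Y$ agree, so $\operatorname{Tr}(YQ_t)\ge N/40-40\kappa N\ge2\alpha N$.

In case (c), let $Q_t$ be the matrix of half the sum of the forms (5) over the packing. The walks have distinct first tokens and distinct last tokens, and each token occurs at most $K+1$ times in all. Hence $\|Q_t\|\le1$. On $\tilde Y$, the form of each walk has value at least $\tau-20\delta(K+1)=\tau/2$. On $Y$ it has value at least $\tau/2-60\kappa\ge\tau/4$. Thus $\operatorname{Tr}(YQ_t)\ge qN\tau/8=2\alpha N$.

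*Termination.* With probability at least $1/2$, no random step fails. Suppose that none fails and that all $T$ rounds produce a matrix. The Golden–Thompson inequality and $e^{-\alpha Q_t}\preceq(1+\alpha^2)I-\alpha Q_t$ give
$$\Phi_{t+1}\le\Phi_t\big(1+\alpha^2-\alpha\operatorname{Tr}(YQ_t)/N\big)\le\Phi_t(1-\alpha^2).$$
Since $\Phi_1=2N$, we get $\Phi_{T+1}<1$. On the other hand, the vector $y$ of a thin cut satisfies $y^\top Q_ty\le0$ for every $t$, by (5) and (6). So $-\alpha\sum_tQ_t$ has a nonnegative eigenvalue, and $\Phi_{T+1}\ge1$. This contradiction shows that some round finds a separated pair.

Each $Q_t$ either has $O(N)$ nonzero entries or is diagonal plus rank one. It can be applied to a vector in time $O(N)$. Applying the Taylor polynomial to each row of the Gaussian matrix therefore takes $2^{O(d)}N$ time per round in all. Lemma 9 accounts for the rest. □

## 6 A Gap for the Semidefinite Relaxation

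On a block where it finds no good schedule, the algorithm relies on the lower bound $1/2+\Omega(\delta)$. That bound comes from showing that (5) and (6), read as linear inequalities in the matrix $yy^\top$, have no nonzero positive semidefinite solution. We show that $\delta$ cannot be taken of larger order than $\sqrt{\log\log\omega/\log\omega}$.

Let $D$ be large and $r=\lceil\sqrt{2D\ln D}\rceil$. For each $x\in\{0,1\}^D$, create a job $a_x$ with processing time $2^{-D}$ and weight 0, and a job $b_x$ with processing time 0 and weight $2^{-D}$. Let $a_x$ precede $b_{x'}$ when the Hamming distance between $x$ and $x'$ is at most $r$. This instance $I$ is a normalized block with $\omega=2^D$.

**Theorem 3** *Every schedule for $I$ costs at least $(1-1/D)^2$. Yet for any accurate samples, the inequalities (5) and (6) have a nonzero positive semidefinite solution once $\delta$ is replaced by $2r/D=O(\sqrt{\log\log\omega/\log\omega})$.*

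**Proof:** Two subsets of the cube at distance more than $r$ have densities whose product is at most $e^{-r^2/D}\le D^{-2}$. This follows by applying both tails of the bounded differences inequality [23] to the distance from the first set.

In any schedule, consider the job with which the finished weight first reaches $1/D$. The finished jobs $b_x$ and the unfinished jobs $a_x$ give two such subsets. So the time is at least $1-1/D$. This job and the later ones have weight at least $1-1/D$, which proves the first claim.

For a token $u$, define $x(u)$ by $j(u)=b_{x(u)}$. Choose a coordinate $h$ uniformly, and put $z_u=x(u)_h$ and $\xi_u=1$. We take the average of $yy^\top$ over $h$.

For each $h$, accuracy gives $N/3\le\|z\|^2\le2N/3$, and so $\|y\|^2\le2N$. These are the only properties used to prove (6). Along an arc $u\to u'$, the job $i(u')$ precedes both $j(u)$ and $j(u')$, so $x(u)$ and $x(u')$ differ in at most $2r$ coordinates. For a walk with $t$ arcs, the first term of (5) thus has average at most $2rt/D$. The subtracted term is $2r(t+1)/D$. □

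## 7 Conclusions

The arbitrary order that Chekuri and Motwani use inside a block can be replaced by a better one, and the gain depends only on the width of the positive weight jobs. By Theorem 3, a gain of larger order would need a lower bound stronger than the one given by (5) and (6). We do not know whether the ratio of Theorem 2 for fixed $\eta$ can be reached deterministically within the same time, or in time $m\,\mathrm{polylog}\,n$ as the ratio 2 can.
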